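# Regression plus noise: a short derivation of maximum entropy networks for context-dependent input selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Which connectivity does a task impose on an otherwise random network? For context-dependent input selection in gain-modulated linear networks, Hruza and Ostojic found that the maximum entropy distribution of single-neuron weights is a mixture of Gaussian populations indexed by gain patterns. Here we give a short, self-contained proof that uses neither Lagrangian duality nor a partition function. The task constraints determine the linear regression of a neuron's input weights on its gated output weight, and entropy is largest when the residual is white noise. The population covariances can then be read off, and two scalar equations replace the original four. The proof applies whenever a maximizer exists. For binary gains, it also shows that one exists whenever some density satisfies the constraints. We recover the solution for two contexts, and replace the saddle-point treatment of many contexts by elementary bounds. These confirm the predicted thresholds on the weight scale for binary and continuous gains. They also show that, at fixed weight scale, the predicted limiting covariance for binary gains holds after averaging over the other gains, but not pattern by pattern.

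## Significance Statement

Maximum entropy networks predict connectivity from a task without simulating learning. We show that, for input selection by gain modulation, the prediction has a simple origin. Each neuron's input weights are a linear function of its gains, multiplied by its output weight, plus independent noise. Starting from this description removes most of the calculation.

## 1 Introduction

A task usually constrains only a few statistics of a network's weights. The maximum entropy principle [1] completes these statistics to a full distribution. Hruza and Ostojic [2] applied it to networks that must report one of $K$ stimuli according to a context. Their main result is that the neurons form populations labeled by their gains across contexts, and that the weights within each population are Gaussian with an explicit, non-isotropic covariance.

The derivation in [2] passes through a dual problem with $K^2+K+1$ Lagrange multipliers. Schur's lemma reduces these to four. The partition function is evaluated by Gaussian integration and a determinant identity, then differentiated to give four coupled equations. A block inversion yields the covariance, and a saddle-point approximation gives its behavior at large $K$. That the multipliers exist is taken over from the case of a discrete distribution. This point needs care on unbounded domains [3,4], and for continuous gains it can fail even when the constraints are feasible.

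Here we work directly with the weights. The task constraints prescribe the cross-moments of the input weights $I$ with the product $wD$ of the output weight and the gains, which is the information needed to regress $I$ on $wD$. Gibbs' inequality then reduces the problem to a single question: how should the variance of $w$ be shared among gain patterns? One derivative answers it. The whole proof is Appendix A.2.

The tools are classical. Certifying a maximizer by Gibbs' inequality is textbook material [3], and the link between maximum entropy and least squares is well known [5]. The cube-root allocation that appears below has the same form as the Panter–Dite rule in quantization [6]. Our optimality condition follows the method of Kiefer and Wolfowitz for experimental designs [7]. Our contribution is the reduction that makes these tools sufficient. The model and the form of the solution are due to [2].

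## 2 Context dependent input selection

### 2.1 Gain-modulated linear networks

We use the model of [2] with $K\ge2$ contexts. A neuron has an output weight $w\in\mathbb R$, input weights $I\in\mathbb R^K$ and gains $D\in\mathcal D$. The gains are either binary, $\mathcal D=\{0,1\}^K$, or continuous, $\mathcal D=[0,1]^K$. In a wide network, the response to a stimulus $u$ in context $k$ is $\sum_j\mathbb E[wD_kI_j]\,u_j$, and it should equal $u_k$.

### 2.2 Task and scale constraints

Let $\mu$ be the uniform probability on $\mathcal D$. We maximize $H(p)=-\mathbb E_p\log p$ over probability densities $p$ with respect to $dw\,dI\,d\mu$, subject to

$$
\mathbb E[wI_jD_k]=\delta_{jk},\qquad \mathbb E[w^2]=\sigma_w^2,\qquad \mathbb E[I_j^2]=\sigma_I^2 . \tag{1}
$$

The substitution $(w,I)\mapsto(w/\sigma_w,\sigma_wI)$ preserves the task constraints and shifts $H$ by a constant. Only the product $c=\sigma_w^2\sigma_I^2$ therefore matters, and we choose units in which

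$$\sigma_w^2=1,\qquad \sigma_I^2=c .$$

Integrals and densities on $\mathcal D$ always refer to $\mu$. For such a density $q$ we write $\langle g\rangle_q=\int gq$.

## 3 Maximum entropy distribution

Denote the mean and variance of a gain pattern by

$$x=\frac1K\sum_jD_j,\qquad V=\frac1K\sum_j(D_j-x)^2\le\frac14 .$$

The solution is described by two numbers $a,b>0$. Let $A$ be the matrix that multiplies $\mathbf 1=(1,\dots,1)$ by $b$ and vectors orthogonal to $\mathbf 1$ by $a$:

$$
AD=a(D-x\mathbf 1)+bx\mathbf 1,\qquad |AD|^2=K(a^2V+b^2x^2). \tag{2}
$$

Set

$$
T=\operatorname{Tr}A,\qquad \tau=c-\frac TK,\qquad m=\tau+T,\qquad v(D)=\frac{\tau}{m-|AD|^2}. \tag{3}
$$

We call $(a,b)$ *consistent* if $\tau>0$, $|AD|^2<m$ almost everywhere, $v^{3/2}$ is integrable, and the density $q\propto v^{3/2}$ satisfies

$$
a=\frac{K-1}{K\langle V\rangle_q},\qquad b=\frac1{K\langle x^2\rangle_q}. \tag{4}
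$$

**Theorem.** *Let $K\ge2$ and $c>0$, with binary or continuous gains.*

*(i) The entropy has a maximizer under (1) if and only if there is a consistent pair. The maximizer and the pair are then unique.*

*(ii) The maximizer is the distribution generated by*

$$
D\sim p_D\propto\sqrt{v},\qquad w\,|\,D\sim\mathcal N(0,v(D)),\qquad I=w\,AD+\sqrt\tau\,\xi, \tag{5}
$$

*where $\xi$ is an independent standard Gaussian vector. In particular, given $D$, the weights $(w,I)$ are centered Gaussian with covariance*

$$
\Sigma_{ww}=v,\qquad \Sigma_{Iw}=v\,AD,\qquad \Sigma_{II}=\tau\,\mathrm{Id}+v\,(AD)(AD)^T. \tag{6}
$$

*(iii) For binary gains, the maximizer exists whenever*

$$
c>c_K:=\frac1K\inf_q\operatorname{Tr}\big(\langle DD^T\rangle_q^{-1}\big), \tag{7}
$$

*where $q$ ranges over densities for which the inverse exists. For $c\le c_K$, no density satisfies (1).*

This is the distribution of [2, Section 4 and Appendix A]. In the original units, the parameters used there are

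$$
\alpha=\frac{m}{2\tau\sigma_w^2},\quad \beta=\frac{\sigma_w^2}{2\tau},\quad \gamma=\frac A\tau,\quad s=\frac a\tau,\quad t=\frac b\tau,\quad Q(D)=\frac{|AD|^2}{m},
$$

so that $p\propto\exp(-\alpha w^2-\beta|I|^2+wI^T\gamma D)$ and $p_D\propto(1-Q)^{-1/2}$.

Equation (5) explains the population structure. Since $A$ is invertible, every population with $D\ne0$ has correlated input and output weights. Its input weights have one preferred direction, $AD$, on top of isotropic noise. The noise takes over at large weight scale. For fixed $K$, the maximizer exists for all large $c$, and as $c\to\infty$ the gains become uniform and the conditional covariance of $(w,I/\sqrt c)$ tends to the identity (Appendix A.3). This is the transition to random mixed selectivity.

### 3.1 Binary gains

#### 3.1.1 Two contexts

**Corollary 1.** *For $K=2$ and binary gains, $c_2=1+\sqrt3/2$. For $c>c_2$, the ratio $r=a/b$ is the unique solution in $(\sqrt3,3)$ of $f(r)=c$, where $f$ is the increasing function in (A.8). Moreover:*

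- *The population sizes satisfy $p_D(1,0)=p_D(0,1)>p_D(1,1)>p_D(0,0)$.*
- *In population $(1,0)$, $w$ is positively correlated with $I_1$ and negatively with $I_2$, and $I_1$ has the larger variance.*
- *In population $(1,1)$, both correlations are positive and the two variances are equal.*

The threshold agrees with the numerical value $1.87$ in [2]. The proof is in Appendix A.4.

#### 3.1.2 Many contexts

**Corollary 2.** *For binary gains, $4(1-1/K)^2\le c_K<4$. Fix $\varepsilon>0$ and let $K\to\infty$ with $c\ge4+\varepsilon$, where $c$ may depend on $K$. Then $a\to4$ and $Kb\to4$. The active fraction $x$ tends to $1/2$ in mean square, and any fixed number of gains become independent and uniform. Conditionally on $(D_j,D_k)$, with $j\ne k$, the covariances are, up to $o(1)$,*

$$
\Sigma_{ww}=1,\quad \Sigma_{wI_j}=4(D_j-\tfrac12),\quad \Sigma_{I_jI_j}=c,\quad \Sigma_{I_jI_k}=16(D_j-\tfrac12)(D_k-\tfrac12). \tag{8}
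$$

Conditioning on two gains is what the large-$K$ figure of [2] displays. The text of [2] also states (8) for a fully specified pattern with $x=1/2$. That version is correct if $c\to\infty$ as well. For fixed $c$ it is not, because $\Sigma_{ww}$ at such patterns stays above $1$ by a positive margin. Appendix A.5 proves these statements and the corollary.

### 3.2 Continuous gains

**Corollary 3.** *Take continuous gains, fix $\varepsilon>0$, and let $K$ be sufficiently large. A maximizer exists if $c\ge(24+\varepsilon)K$, and none exists if $c\le(24-\varepsilon)K$. In the first range, as $K\to\infty$, we have $a\to12$, $Kb\to4$ and $\int|p_D-1|\to0$. For fixed $j,k$, up to errors that vanish in probability,*

$$
\Sigma(D)_{ww}=1,\quad \Sigma(D)_{wI_j}=12(D_j-\tfrac12),\quad
\Sigma(D)_{I_jI_k}=(c-12)\delta_{jk}+144(D_j-\tfrac12)(D_k-\tfrac12). \tag{9}
$$

The constraints can already be met for $c\ge12$ (Appendix A.3). The threshold $24K$ predicted in [2] thus marks where the supremum of the entropy begins to be attained. The proof is in Appendix A.6.

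## 4 Discussion

The population structure found in [2] follows from a linear regression. Once the matrix $\mathbb E[w^2DD^T]$ is known, the task fixes the part of $I$ that is linear in $wD$, and entropy spends the remaining variance on noise. This view also interprets the binary threshold as the point where no variance is left. The minimization in (7) is the A-optimal design problem for spring balance weighing, studied by Jacroux and Notz [8] and by Cheng [9]. We have not used their results.

Two parts of [2] lie outside our claims. One is the numerical comparison with gradient descent. The other is the asymptotic covariance for continuous gains at exactly $c=24K$. The theorem applies there, but deciding existence and evaluating (6) would require $a$ to higher order in $1/K$.

## A Maximum entropy calculation

### A.1 Recap on Gibbs' inequality

Let $p,p'$ be probability densities with $\log p'$ integrable under $p$. The inequality $\log u\le u-1$, applied to $u=p'/p$, gives

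$$
H(p)\le-\mathbb E_p\log p',\qquad\text{with equality only if } p=p'. \tag{A.1}
$$

### A.2 Proof of the theorem

We first constrain only the total input variance. Call $p$ *admissible* if

$$\mathbb E[I\,(wD)^T]=\mathrm{Id},\qquad \mathbb E[w^2]=1,\qquad \mathbb E|I|^2=Kc .$$

For a density $q$ on $\mathcal D$, put

$$M=\langle DD^T\rangle_q,\qquad A=M^{-1},\qquad Z=\int q^{1/3},$$

and define $T,\tau,m$ from $A$ as in (3). Call $q$ a *profile* if $M$ is invertible and $\tau>0$. Note that $0<Z\le1$ by Jensen's inequality, and that $\langle|AD|^2\rangle_q=\operatorname{Tr}(AMA)=T$.

#### A.2.1 Regression

Let $p$ be admissible, and let $q(D)=p_D(D)\,\mathbb E[w^2|D]$ be the share of the output variance carried by pattern $D$. Then $M=\mathbb E[(wD)(wD)^T]$. If $Mu=0$, then $wD^Tu=0$ almost surely, so $u=\mathbb E[I\,wD^Tu]=0$. Thus $M$ is invertible. The residual of the regression of $I$ on $wD$ satisfies

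$$
\mathbb E|I-wAD|^2=Kc-2T+T=K\tau . \tag{A.2}
$$

This is positive because $p$ is a density, so $q$ is a profile.

Conversely, given any profile $q$, let $p_q$ be generated as in (5), with gain density $q^{1/3}/Z$ and output variance $v_q=Zq^{2/3}$. The product of these two functions is $q$. Hence $\mathbb E[w^2]=1$, $\mathbb E[I(wD)^T]=AM=\mathrm{Id}$ and $\mathbb E|I|^2=T+K\tau=Kc$. So $p_q$ is admissible, with profile $q$.

The gain density is proportional to $\sqrt{v_q}$, which cancels the Gaussian normalization of $w$. Wherever $q>0$,

$$
p_q=\big[(2\pi)^{K+1}Z^3\tau^K\big]^{-1/2}\exp\Big(-\frac{w^2}{2v_q(D)}-\frac{|I-wAD|^2}{2\tau}\Big). \tag{A.3}
$$

Under any admissible $p$ with profile $q$, we have $q(D)>0$ almost surely, since $w\neq0$ almost surely. Also $\mathbb E[w^2/v_q]=\int q^{1/3}/Z=1$. With (A.2), the exponent in (A.3) therefore has mean $-(K+1)/2$ under every such $p$, including $p_q$. Gibbs' inequality gives

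$$
H(p)\le H(p_q)=\tfrac12\log\big[(2\pi e)^{K+1}Z^3\tau^K\big], \tag{A.4}
$$

with equality only if $p=p_q$. It remains to maximize $Z^3\tau^K$ over profiles.

#### A.2.2 The optimal profile

We claim that a profile $q$ is optimal if and only if, almost everywhere,

$$
q>0\qquad\text{and}\qquad \frac{\tau}{v_q(D)}+|AD|^2=m . \tag{A.5}
$$

Suppose $q$ is optimal, and move it toward another density $h$ along $(1-\epsilon)q+\epsilon h$. This is a profile for small $\epsilon$. Using $dA=-A\,(dM)\,A$, we get

$$
0\ge\frac{d}{d\epsilon}\Big|_{0^+}\log(Z^3\tau^K)=\frac1\tau\int(h-q)\,g,\qquad g:=\frac\tau{v_q}+|AD|^2 .
$$

We may differentiate $Z$ under the integral by monotone convergence, because the cube root is concave. If $q$ vanished on a set of positive measure, the derivative toward $h=1$ would be $+\infty$. So $q>0$. Now $\langle g\rangle_h\le\langle g\rangle_q=\tau+T=m$ for every $h$, whence $g\le m$. Since $\langle g\rangle_q=m$ and $q>0$, we obtain $g=m$.

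Conversely, (A.5) turns (A.3) into

$$
p_q\propto\exp\Big(-\frac{mw^2+|I|^2-2wI^TAD}{2\tau}\Big).
$$

This exponent has the same mean under *all* admissible densities. By (A.1), $p_q$ is the unique admissible maximizer.

#### A.2.3 Symmetry and existence

Averaging an admissible density over simultaneous permutations of the coordinates of $I$ and $D$ enforces (1). By concavity, it does not lower the entropy. Hence a maximizer under (1) is an admissible maximizer. Conversely, an admissible maximizer is unique, hence permutation invariant, and so satisfies (1).

For a permutation invariant $q$, the matrix $M$ has equal diagonal entries and equal off-diagonal entries. Its eigenvalue on $\mathbf 1$ is $K\langle x^2\rangle_q$. Its trace is $K\langle V+x^2\rangle_q$, so its other eigenvalue is $K\langle V\rangle_q/(K-1)$. The relation $A=M^{-1}$ is therefore exactly (2) and (4).

An optimal profile thus gives a consistent pair, since (A.5) says $v_q=v$. Conversely, a consistent pair gives a profile $q\propto v^{3/2}$, for which $v_q\propto v$. Both $1/v_q$ and $1/v$ have $q$-mean one, so $v_q=v$ and (A.5) holds. The pair is unique because the maximizer determines $M$. This proves (i) and (ii), and (6) is read off from (5).

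Finally, profiles exist exactly when $c>c_K$. For binary gains, the densities $q$ form a compact simplex. The function $Z^3\tau^K$, extended by zero outside the set of profiles, is continuous on it, because $T\to\infty$ when $M$ becomes singular. It attains its maximum, which is positive when $c>c_K$. This proves (iii). ∎

### A.3 Comparison with uniform gains

Let $\kappa$ be the inverse variance of a uniform gain: $\kappa=4$ for binary gains and $\kappa=12$ for continuous gains. The density $q=1$ has $Z=1$ and $M=\kappa^{-1}\mathrm{Id}+\frac14\mathbf 1\mathbf 1^T$, so $\operatorname{Tr}M^{-1}<\kappa K$. It is therefore a profile when $c\ge\kappa$. In that case an optimal profile satisfies

$$
Z^3\tau^K>(c-\kappa)^K,\qquad\text{and hence}\qquad T<\kappa K, \tag{A.6}
$$

because $Z\le1$. The bound $T<\kappa K$ also holds for $c<\kappa$, since $\tau>0$.

Now fix $K$ and let $c\to\infty$. By (3), $v\to1$ uniformly in $D$ and over bounded sets of pairs $(a,b)$. The right sides of (4) thus converge uniformly to a constant pair with positive entries. For large $c$ they map a small square around that pair continuously into itself, and Brouwer's fixed point theorem gives a consistent pair. The limits stated after the theorem follow from (5) and (6), since $A$ stays bounded and $\tau/c\to1$.

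### A.4 Solution for two contexts and binary gains

Let $q_n$ and $v_n$ be the $q$-probability and output variance of a single pattern with $n$ ones. Equation (4) reads $1/a=q_1$ and $1/b=q_1+2q_2$, so $r=a/b=1+2q_2/q_1>1$. By (2),

$$
A(1,0)=\tfrac12(a+b,\;b-a),\qquad A(1,1)=(b,b).
$$

With (6), this gives all the stated signs and variance comparisons.

Put $G=v_2/v_1$ and $R=v_2/v_0=m/(m-2b^2)>1$. From $q\propto v^{3/2}$ and (3),

$$
G=\Big(\frac{r-1}2\Big)^{2/3},\qquad 1-G=\frac{(R-1)(r^2-3)}4 . \tag{A.7}
$$

Hence $3-r$ and $r-\sqrt3$ have the same sign, which forces $\sqrt3<r<3$ and $G<1$. So $v_1>v_2>v_0$, which orders the population sizes. Equation (A.7) expresses $R$ in terms of $r$. The relations $q_0+2q_1+q_2=1$ and $m=c+T/2$ then give

$$
a=2+\frac{r-1}2\big(1+R^{-3/2}\big),\qquad b=\frac ar,\qquad c=f(r):=\frac{2b^2R}{R-1}-\frac{a+b}2 . \tag{A.8}
$$

Conversely, define $a,b,c$ by (A.7) and (A.8) for any $r\in(\sqrt3,3)$. Then $m-|AD|^2$ takes the positive values $m$, $mG/R$ and $m/R$ for $n=0,1,2$. Normalizing their $-3/2$ powers gives (4), and $\tau=\langle m-|AD|^2\rangle_q>0$. The pair is therefore consistent.

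By the theorem, $f$ is a continuous bijection from $(\sqrt3,3)$ onto $(c_2,\infty)$. It diverges as $r\to3$, so it is increasing. As $r\to\sqrt3$, we have $R\to\infty$, $a\to(3+\sqrt3)/2$ and $b\to(1+\sqrt3)/2$. Hence $c_2=1+\sqrt3/2$. ∎

### A.5 Large $K$ limit for binary gains

Since $V\le1/4$, equation (4) gives $a\ge4(K-1)/K$. Together with (A.6),

$$
\frac{4(K-1)^2}{K}\le(K-1)a<T<4K . \tag{A.9}
$$

As $T<Kc$ for every $c>c_K$, we get $c_K\ge4(1-1/K)^2$. The uniform density gives $c_K<4$. Equation (A.9) also shows that $a\to4$ and $0<\tau-(c-4)<8/K$. Inserting the last bound in (A.6) yields

$$Z^3\ge e^{-8/(c-4)}\ge e^{-8/\varepsilon}.$$

**Distribution of $D$.** Put $\zeta=\sqrt K(2x-1)$, so that $4V=1-\zeta^2/K$ and $\int\zeta^2=1$. By (4) and (A.9), $4\langle V\rangle_q>(1-1/K)^2$, whence $\langle\zeta^2\rangle_q<2$. Moreover,

$$p_D=\frac{q^{1/3}}Z\le\frac{q+2}{3Z},\qquad\text{so}\qquad \mathbb E[\zeta^2]\le\frac4{3Z}.$$

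Thus $x\to1/2$ in mean square under both $q$ and $p_D$, and (4) gives $Kb\to4$. Both densities are permutation invariant. Given $x$, the gains are therefore draws without replacement from $K$ values of which a fraction $x$ are ones. Any fixed number of gains become independent and uniform under both densities.

**Covariances.** The conditional variance $\mathbb E[w^2|D_j,D_k]$ is the ratio of the probabilities of $(D_j,D_k)$ under $q$ and $p_D$, so it tends to $1$. By (2),

$$\mathbb E\Big[w^2\big((AD)_j-4(D_j-\tfrac12)\big)^2\Big]=\Big\langle\big((AD)_j-4(D_j-\tfrac12)\big)^2\Big\rangle_q\to0 .$$

Substituting in (5), with $\xi$ independent and $\tau=c-4+o(1)$, proves (8). ∎

**Individual patterns.** From (2), (3) and $T=\langle|AD|^2\rangle_q$,

$$
\frac\tau{v(D)}=\tau+\frac{a^2}4\big(\zeta^2-\langle\zeta^2\rangle_q\big)+O(1/K). \tag{A.10}
$$

If $c\to\infty$, then $v\to1$ at $\zeta=0$, and (6) reduces to (8). Suppose instead that $c>4$ is fixed. For $\delta>0$, the inequalities of Hölder and Markov give

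$$Z\le\mu(|\zeta|\le\delta)^{2/3}+\big(\langle\zeta^2\rangle_q/\delta^2\big)^{1/3}.$$

By the central limit theorem, the first term is as small as we wish for small $\delta$ and large $K$. Since $Z$ is bounded away from zero, so is $\langle\zeta^2\rangle_q$. Then (A.10) gives $\liminf v>1$ at $\zeta=0$, along even $K$.

### A.6 Large $K$ limit for continuous gains

Under $\mu$, we have $V\to1/12$ and $x^2\to1/4$ in mean square. By Cauchy–Schwarz,

$$
\langle V\rangle_q\to\tfrac1{12},\qquad\langle x^2\rangle_q\to\tfrac14,\qquad\text{uniformly over densities with }\int q^2\le C, \tag{A.11}
$$

for any constant $C$. With $Q=|AD|^2/m$, the density in (4) obeys $q\le(1-Q)^{-3/2}$, because its normalizing integral is at least one.

**Existence.** Let $c\ge(24+\varepsilon)K$, and consider the rectangle $|a-12|\le\delta$, $0\le b\le\delta$. On it,

$$m\ge(36+\varepsilon-\delta-o(1))K,\qquad |AD|^2\le\big(\tfrac14(12+\delta)^2+\delta^2\big)K .$$

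For small $\delta$ and large $K$, we thus have $Q\le1-\eta$ with a fixed $\eta>0$. By (A.11), the right sides of (4) map the rectangle continuously into itself. Brouwer's theorem gives a consistent pair, and (A.11) gives $a\to12$ and $Kb\to4$. Consequently $\tau=c-12+o(1)$ and, uniformly in $D$,

$$\frac1{v(D)}=1+\frac{12K}{c}(1-12V)+o(1).$$

So $v\to1$ in $\mu$-probability, while $v\le1/\eta$. Hence $\int|p_D-1|\to0$, and (2) and (6) give (9).

**Non-existence.** Suppose that consistent pairs exist along a sequence $K\to\infty$ with $c\le(24-\varepsilon)K$. By (A.6), $m<c+T<(36-\varepsilon)K$. By continuity, $|AD|^2\le m$ on the whole cube.

Round $D$ to a random vertex $B$ whose coordinates are independent with means $D_j$. Then

$$m\ge\mathbb E|AB|^2=|AD|^2+\sum_j(A^2)_{jj}\,D_j(1-D_j).$$

Since $a\ge4(K-1)/K$, we have $(A^2)_{jj}\ge a^2(K-1)/K\ge1$. The inequality of arithmetic and geometric means now gives

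$$1-Q\ge\frac1{36}\prod_j\big[D_j(1-D_j)\big]^{1/K}.$$

For $K\ge6$, Jensen's inequality yields

$$
\int q^2\le36^3\Big(\int_0^1[u(1-u)]^{-3/K}du\Big)^K\le36^3\Big(\int_0^1[u(1-u)]^{-1/2}du\Big)^6=36^3\pi^6 .
$$

Thus (A.11) applies and $a\to12$. At a vertex with $\lfloor K/2\rfloor$ ones, (2) gives $|AD|^2\ge(36-o(1))K$. This contradicts $|AD|^2\le m<(36-\varepsilon)K$. ∎
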